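\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\core}{core}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newenvironment{proof}{\medskip\noindent{\it Proof:}}{\hfill$\square$\medskip}
\newenvironment{proofof}[1]{\medskip\noindent{\it Proof of #1:}}{\hfill$\square$\medskip}

\begin{document}

\title{Strongly polynomial Gr\"obner reductions for minimum cost flow problems on acyclic graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Conti--Traverso algorithm solves an integer program by dividing a monomial by the reduced Gr\"obner basis of a toric ideal. For minimum cost flow problems it is a cycle-canceling method that may use only an inclusion-minimal set of cycles, so the usual analyses of cycle canceling do not apply. We prove that on every acyclic graph with $d$ vertices and $n$ arcs, for every term order and every starting flow, $O(nd^{11})$ augmentations along elements of the reduced Gr\"obner basis suffice to reach the optimum. Such a sequence can be found in strongly polynomial time without listing the basis, and the bound on its length holds for every test set. For the dual problem on the acyclic tournament graph, fewer than $d^2$ augmentations suffice. These bounds hold although the bases can be exponentially large. On the acyclic tournament graph we show that their maximum cardinality is $3^d$ up to a polynomial factor for the primal problem, and $\Theta(2^d)$ for the dual problem. This answers two questions of Ishizeki, Nakayama and Imai.
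\end{abstract}

\section{Introduction}

Gr\"obner bases entered integer programming with the algorithm of Conti and Traverso~\cite{CT91}. A feasible solution is written as a monomial, and its remainder on division by the reduced Gr\"obner basis of a toric ideal is the optimal solution. The reduced basis is a \emph{test set}: it contains an improving direction for every non-optimal solution and every right-hand side. No proper subset of it has this property~\cite{Stu96,Tho95}. Two quantities govern the method, namely the cardinality of the basis and the length of the division.

The length is well understood when many more directions are allowed. Goldberg and Tarjan~\cite{GT89} obtained a strongly polynomial bound for flows by choosing among all negative cycles. De~Loera, Hemmecke and Lee~\cite{DHL15} analyzed augmentation along the whole Graver basis, and Natura~\cite{Nat26} proved a strongly polynomial bound for walks along all circuits of a linear program. These analyses split an improving direction into sign-compatible admissible directions, one of which carries a fair share of the improvement. A reduced Gr\"obner basis admits no such splitting. Its only applicable element may gain an arbitrarily small fraction of the possible improvement (Example~\ref{ex:small}). For an arbitrary Markov basis, Stanley and Windisch~\cite{SW18} showed that, if multiples of a move are allowed, the number of moves needed is bounded independently of the right-hand side. Their constant depends on the matrix and the basis, and is not estimated in terms of the dimension.

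For uncapacitated minimum cost flows, Ishizeki~\cite{Ish00} studied the length of the division experimentally. Ishizeki, Nakayama and Imai~\cite{INI02} compared the algorithm with strongly polynomial cycle canceling, and suggested that a time bound might come from the cardinality of the basis. They described several bases of polynomial size for the primal and dual problems on the acyclic tournament graph, and asked whether all reduced bases have polynomial size \cite[Problems 4.12 and 5.5]{INI02}. We show that both answers are negative, and that a strongly polynomial bound on the length holds nevertheless. To our knowledge, no polynomial bound valid for all term orders was known, even for shortest path or transportation problems.

Section~2 fixes the terminology. A \emph{reduction} is one division step, and an \emph{augmentation} is a run of reductions by the same basis element. Section~3 gives two lemmas on unimodular matrices. Section~4 contains the main result, the bound of $O(nd^{11})$ augmentations on every acyclic graph (Theorem~\ref{thm:main}). Its proof has two parts. For a single path we adapt the argument of Kalai and Kleitman~\cite{Kal92,KK92}, and use the order of the vertices to make its recursion polynomial. For several paths we show that an assignment problem can be solved by polynomially many local improvements, even if an adversary decides what each improvement is. The section ends with the growth rate of the largest bases (Theorem~\ref{thm:sizeP}). Section~5 treats the dual problem (Theorems~\ref{thm:dual} and~\ref{thm:sizeD}). Table~\ref{tab} collects the results for tournament graphs.

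\begin{table}[htbp]
\centering
\begin{tabular}{|l||l|l|}
\hline
 & Primal & Dual\\
\hline\hline
Augmentations, any monomial & $O(d^{13})$ suffice & $d^2-1$ suffice\\
\hline
Reductions, square-free monomial & $O(d^{13})$ suffice & $2^{\Omega(d)}$ may be necessary\\
\hline
Maximum cardinality of the basis & $\Omega(3^d/d^{7/2})$, \ $O(3^d/d^{1/2})$ & $\Theta(2^d)$\\
\hline
\end{tabular}
\caption{Reduced Gr\"obner bases on the acyclic tournament graph with $d$ vertices.}
\label{tab}
\end{table}

\section{Toric ideals and the Conti--Traverso algorithm}

Let $\NN=\{0,1,2,\dots\}$, $[d]=\{1,\dots,d\}$ and $[0]=\emptyset$. Vectors are compared coordinatewise. We write $g=g^+-g^-$ with $g^+,g^-\ge0$ of disjoint support, and $|u|$ for the sum of the entries of $u\in\NN^n$.

Let $A$ be an integer matrix with $n$ columns. The \emph{fiber} of $u\in\NN^n$ is $\{v\in\NN^n \mid Av=Au\}$. A cost vector $c\in\RR^n$ is \emph{generic} if it has a unique minimizer on every fiber. The minimizer on the fiber of $u$ is then denoted by $u^*$, and $u$ is \emph{optimal} if $u=u^*$. If $u$ is optimal and $0\le v\le u$, then $v$ is optimal, since otherwise $u-v+v^*$ would be cheaper than $u$.

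\subsection{Gr\"obner bases and test sets}

The \emph{toric ideal} $I_A$ is generated by the binomials $x^{g^+}-x^{g^-}$ with $g\in\ker A\cap\ZZ^n$. We identify such a binomial with $g$. For $c\ge0$, the symbol $\succ_c$ denotes any term order that compares monomials by cost first.

A \emph{test set} for a generic $c$ is a set $\G\subseteq\ker A\cap\ZZ^n$ such that $c\cdot g>0$ for all $g\in\G$, and every non-optimal $u$ satisfies $g^+\le u$ for some $g\in\G$. An example is
\[
\G_c:=\{v-v^*\mid v\text{ is a minimal non-optimal vector}\}.
\]

\begin{prop}[{\cite[Proposition 1.11, Chapters 4 and 5]{Stu96}}]\label{prop:gb}
Let $\succ$ be a term order. The normal form of $x^u$ is the least monomial whose exponent lies in the fiber of $u$. The reduced Gr\"obner basis $\G_\succ$ of $I_A$ consists of the binomials $x^{g^+}-x^{g^-}$ in which $x^{g^+}$ is a minimal generator of the initial ideal and $x^{g^-}$ is its normal form. There is a generic $c\ge0$ such that $\G_\succ=\G_c$ and the normal form of each $x^u$ is $x^{u^*}$.
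\end{prop}

A bound proved for all test sets therefore holds for all reduced Gr\"obner bases.

\subsection{Reductions and augmentations}

\begin{defn}
Let $\G$ be a test set. A \emph{reduction} replaces $u\in\NN^n$ by $u-g\in\NN^n$, where $g\in\G$. An \emph{augmentation} replaces $u$ by $u-mg\in\NN^n$, where $g\in\G$ and $m$ is a positive integer.
\end{defn}

As in~\cite{SW18}, the multiplicity $m$ need not be the largest possible one. Every reduction strictly lowers the cost. We use the following observation throughout: if $r$ reductions lead from $u$ to $v$, then for all $z\in\NN^n$ and $m\ge1$ there are $r$ augmentations of multiplicity $m$ leading from $z+mu$ to $z+mv$.

The Conti--Traverso algorithm applies elements of $\G_\succ$ until none is applicable. It does not prescribe which element to apply, and the choice matters.

\begin{exmp}\label{ex:run}\rm
Let $G_d$ be the \emph{acyclic tournament graph}, with vertex set $[d]$ and an arc $(i,j)$ for all $i<j$. Let $A$ be its incidence matrix and put $c_{i,j}=8d^2-ij$. By \cite[Theorem 4.8]{INI02}, the reduced Gr\"obner basis consists of the $\binom d3+\binom d4$ binomials
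\[
x_{i,j}x_{j,k}-x_{i,k}\quad(i<j<k),\qquad x_{i,l}x_{j,k}-x_{i,k}x_{j,l}\quad(i<j<k<l).
\]
Take $d=5$ and start from $x_{1,4}x_{1,5}^Nx_{2,3}^N$. If we alternate between $x_{1,4}x_{2,3}-x_{1,3}x_{2,4}$ and $x_{1,5}x_{2,4}-x_{1,4}x_{2,5}$, only multiplicity one is ever possible, and we make $2N$ augmentations. One augmentation by $x_{1,5}x_{2,3}-x_{1,3}x_{2,5}$ reaches the same normal form.
\end{exmp}

\section{Gr\"obner bases for unimodular programming}

In this section $A$ is totally unimodular. A \emph{circuit} is a primitive non-zero integer vector in $\ker A$ of minimal support. Circuits have entries $0,\pm1$, and every element of a reduced Gr\"obner basis is a circuit \cite[Propositions 4.11 and 8.11]{Stu96}. Every $g\in\ker A\cap\ZZ^n$ can be written as
\begin{equation}\label{eq:conf}
g=\sum_{i=1}^r m_ih_i,\qquad g^{\pm}=\sum_{i=1}^r m_ih_i^{\pm},\qquad r\le n,
\end{equation}
with circuits $h_i$ and positive integers $m_i$. To see this, subtract the largest possible multiple of a sign-compatible circuit, which shrinks the support, and repeat.

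The first lemma is the monotone form of the argument in \cite[Theorem 3.15]{SW18}.

\begin{lem}\label{lem:circuits}
Let $\G$ be a test set. Suppose that, for every circuit $h$, at most $R$ reductions suffice to pass from $h^+$ to $(h^+)^*$. Then every $u\in\NN^n$ can be brought to $u^*$ by at most $nR$ augmentations, which together consist of at most $|u|R$ reductions.
\end{lem}

\begin{proof}
Decompose $u-u^*$ as in (\ref{eq:conf}). Then $u=z+\sum m_ih_i^+$ and $u^*=z+\sum m_ih_i^-$ for some $z\in\NN^n$. Each $h_i^-\le u^*$ is optimal, so $h_i^-=(h_i^+)^*$. For $i=1,\dots,r$ in turn, replace $m_ih_i^+$ by $m_ih_i^-$ using at most $R$ augmentations of multiplicity $m_i$. The zero vector is optimal and $h_i\ne0$, so $h_i^+\neq0$. Hence $\sum m_i\le|u|$.
\end{proof}

The second lemma will be used to construct large bases.

\begin{lem}\label{lem:tight}
Let $c\ge0$, and let $h$ be a circuit with $h^+\ne0$ and $h^-\ne0$. Suppose that some $c'\ge0$ vanishes exactly on $\supp(h)$, and that $c'-c$ is orthogonal to $\ker A$. Then $h$ or $-h$ belongs to $\G_{\succ_c}$.
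\end{lem}

\begin{proof}
Choose the sign of $h$ so that $x^{h^+}\succ_c x^{h^-}$. On each fiber the costs $c$ and $c'$ differ by a constant. Let $0\le v\le h^+$. Since $c'\cdot v=0$, the cheapest points of the fiber of $v$ are those supported in $\supp(h)$. These are the non-negative vectors $v+th$ with $t\in\ZZ$. As $h^-\ne0$, we have $t\le0$. As $h^+\neq0$, a negative $t$ forces $v=h^+$ and $t=-1$. Thus every proper divisor of $x^{h^+}$ is its own normal form, while the normal form of $x^{h^+}$ is $x^{h^-}$. Proposition~\ref{prop:gb} completes the proof.
\end{proof}

\section{Gr\"obner bases of the primal minimum cost flow problems}

Let $D$ be an acyclic directed graph on $[d]$ with $n$ arcs and no parallel arcs. Number the vertices so that $i<j$ for every arc $(i,j)$. Let $A$ be the incidence matrix, with columns $e_i-e_j$. The fibers of $A$ are the feasible sets of the problems
\[
\text{minimize }\{c\cdot u\mid Au=b,\ u\in\NN^n\}.
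\]
The circuits of $A$ are the signed incidence vectors of the cycles of the underlying undirected graph. Since $D$ is acyclic, both $h^+$ and $h^-$ are non-zero for every circuit $h$, and each of them is a union of vertex-disjoint directed paths.

\begin{thm}\label{thm:main}
Let $c$ be generic and let $\G$ be any test set for $c$; for instance, $\G$ may be any reduced Gr\"obner basis of $I_A$. Then every flow $u\in\NN^n$ can be brought to $u^*$ by $O(nd^{11})$ augmentations, which together consist of $O(|u|d^{11})$ reductions. For transportation problems, that is, when $D$ has no directed path with two arcs, $O(nd^5\log d)$ augmentations suffice. The implied constants are absolute.
\end{thm}

We treat single paths and then matchings, and combine the two in Section~\ref{sec:comb}.

\subsection{Reductions for the shortest path problem}

We identify a directed path with its incidence vector. Since $D$ is acyclic, the fiber of a path $P$ from $s$ to $t$ consists of all directed paths from $s$ to $t$, and $P^*$ is the shortest one. The vertices of such a path other than $s$ and $t$ are its \emph{inner} vertices.

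\begin{exmp}\label{ex:small}\rm
On $G_4$ let $c_{1,2}=c_{2,3}=c_{3,4}=1$, $c_{1,3}=2-\varepsilon$, $c_{2,4}=3$ and $c_{1,4}=0$, where $0<\varepsilon<1$. The path $(1,2,3,4)$ costs $3$ more than the optimum. The only element of $\G_c$ that applies to it is $x_{1,2}x_{2,3}-x_{1,3}$, which gains $\varepsilon$.
\end{exmp}

For paths we therefore measure progress by counting vertices.

\begin{prop}\label{prop:path}
Let $\kappa:=\log_{4/3}4<4.82$. Every directed path $P$ can be brought to $P^*$ by at most $20d^{\kappa}$ reductions.
\end{prop}

Kalai's bound for monotone paths on polyhedra~\cite{Kal92} is proved by reaching many facets, optimizing over the best of them, and noting that none of them is met again. We do the same with vertices of $D$. The additional point is that a vertex from the middle third of those reached splits the problem into two parts, each of which misses a constant fraction of these vertices.

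A \emph{search} from $P$ is a finite rooted tree whose nodes are labeled by paths, such that the root is $P$ and each child arises from its parent by one reduction. Its \emph{size} is its number of edges. Define
\[
f(m):=4\quad(1\le m\le3),\qquad f(m):=4f(m-\lfloor m/4\rfloor)+1\quad(m\ge4).
\]

\begin{lem}\label{lem:search}
For every directed path $P$ and every $m\ge1$, there is a search from $P$ of size at most $f(m)$ such that
\begin{description}
\setlength{\itemsep}{0pt}
\item[(a)] one of its nodes is $P^*$, or
\item[(b)] its nodes together have at least $m$ distinct inner vertices.
\end{description}
\end{lem}

\begin{proof}
We use induction on $m$, for all paths simultaneously. Let $P$ run from $s$ to $t$. If $m\le3$, make four successive reductions, stopping earlier if $P^*$ is reached. A path from $s$ to $t$ is determined by its set of inner vertices, so five distinct paths have at least three inner vertices in total.

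Let $m\ge4$, $r:=\lfloor m/4\rfloor$ and $m':=m-r\ge3r$. We glue together at most four searches with parameter $m'$ and one further reduction. We stop as soon as (a) or (b) holds.

\emph{Step 1.} Take a search from $P$ with parameter $m'$. Unless it contains $P^*$, it has at least $3r$ inner vertices. Choose $3r$ of them and divide them, in increasing order, into three sets $V_1,V_2,V_3$ of size $r$. For $v\in V_2$, let $\ell(v)$ be the least cost of a path in $D$ from $s$ to $t$ through $v$. Fix $v\in V_2$ with $\ell(v)$ minimum. Some node of the search passes through $v$. Write it as $P_1+P_2$, where $P_1$ runs from $s$ to $v$ and $P_2$ from $v$ to $t$.

\emph{Step 2.} Take a search from $P_1$ with parameter $m'$, add $P_2$ to all its labels, and attach it at $P_1+P_2$. The inner vertices of the search from $P_1$ are smaller than $v$. If there are $m'$ of them, then together with $V_3$ they give (b). Otherwise we have reached $P_1^*+P_2$.

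\emph{Step 3.} At this node attach in the same way a search from $P_2$ with parameter $m'$. Its inner vertices are larger than $v$. If there are $m'$ of them, then together with $V_1$ they give (b). Otherwise we have reached $P_1^*+P_2^*$, whose cost is $\ell(v)$.

\emph{Step 4.} If $P_1^*+P_2^*\ne P^*$, apply one reduction to it, and attach a search with parameter $m'$ from the resulting path. All nodes of this last search cost less than $\ell(v)$. By the choice of $v$, none of them meets $V_2$. So either this search contains $P^*$, or its $m'$ inner vertices together with $V_2$ give (b).

The total size is at most $4f(m')+1=f(m)$.
\end{proof}

\begin{proofof}{Proposition~\ref{prop:path}}
We have $m-\lfloor m/4\rfloor-3\le\frac34(m-3)$. Hence the recursion for $f(m)$ ends after $j\le1+\log_{4/3}m$ rounds, and $f(m)+\frac13=\frac{13}{3}4^j\le20m^\kappa$. Apply Lemma~\ref{lem:search} with $m=d$, for which (b) is impossible. The branch from the root to $P^*$ is the required sequence.
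\end{proofof}

\subsection{Improvements for the assignment problem}

Let $H$ be a bipartite graph with real edge weights $w$. Call a matching \emph{optimal} if no matching on the same vertices has smaller weight. An \emph{improvement rule} assigns to each non-optimal matching $N$ a matching $\rho(N)$ on the same vertices with $w(\rho(N))<w(N)$. Nothing else is assumed about $\rho$. Given a perfect matching $M$, a \emph{move} replaces a non-optimal subset $N\subseteq M$ by $\rho(N)$. A \emph{trial} evaluates $\rho(N)$ for one such $N$, and then either makes this move or leaves $M$ unchanged.

\begin{prop}\label{prop:match}
For every improvement rule, a perfect matching with $k$ edges can be brought to an optimal one by $O(k^5\log k)$ trials.
\end{prop}

The next lemma shows that a small improvement always reveals a shorter alternating cycle whose gain is still large.

\begin{lem}\label{lem:chord}
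Let $\gamma>0$. Let $N\subseteq M$ and $T$ be matchings with $p\ge2$ edges each, such that $N\cup T$ is a cycle of length $2p$ and
\[
w(N)-w(T)\ge\gamma p(p-1).
\]
Then at most $p-1$ trials suffice to lower the weight of $M$ by at least $2\gamma$.
\end{lem}

\begin{proof}
We use induction on $p$. Put $\Gamma:=w(N)-w(T)$, evaluate $N':=\rho(N)$, and put $\eta:=w(N)-w(N')>0$. If $\eta\ge2\gamma$, make the move and stop. This always happens for $p=2$, since then $N'=T$. So assume $p\ge3$ and $\eta<2\gamma$.

\emph{Case (a): $N'$ and $T$ have a common edge.} Make the move. The symmetric difference of $N'$ and $T$ is a disjoint union of cycles $N_j\cup T_j$, with $N_j\subseteq N'$, $T_j\subseteq T$, $|N_j|=p_j$ and $\sum p_j\le p-1$. We have
\[
\sum_j\bigl(w(N_j)-w(T_j)\bigr)=\Gamma-\eta>\gamma(p-1)(p-2)\ge\gamma\sum_jp_j(p_j-1).
\]
Hence some pair $(N_j,T_j)$ satisfies the hypothesis for the new perfect matching, and induction applies.

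\emph{Case (b): $N'$ and $T$ have no common edge.} Do not make the move. With indices modulo $p$, write
\[
N=\{s_it_i\},\qquad T=\{s_it_{i+1}\},\qquad N'=\{s_it_{\sigma(i)}\}.
\]
Here $\sigma$ is a permutation other than the identity, and $\sigma(i)\ne i+1$ for all $i$. For every edge $s_it_j$ of $H$ with $i\ne j$, draw an arc $i\to j$ of \emph{gain} $w(s_it_i)-w(s_it_j)$. A directed cycle $C$ of such arcs gives the matchings
\[
N_C=\{s_it_i\mid i\in C\}\subseteq N,\qquad T_C=\{s_it_j\mid i\to j\text{ is an arc of }C\}.
\]
Their union is a cycle, and $w(N_C)-w(T_C)$ is the gain of $C$. The arcs $i\to i+1$ form a ring of gain $\Gamma$. The arcs $i\to\sigma(i)$ with $\sigma(i)\ne i$ have total gain $\eta$.

For each $i$ with $\sigma(i)\neq i$, let $Q_i$ be the directed path in the ring from $\sigma(i)$ to $i$, and let $q_i$ be its number of arcs. Then $1\le q_i\le p-2$. The arc $i\to\sigma(i)$ closes $Q_i$ to a directed cycle $C_i$ with $q_i+1$ arcs. Since $\sigma$ is a permutation, equally many of the paths $Q_i$ begin and end at each index. Their sum is therefore a circulation on the ring, and covers every arc of the ring the same number $\nu\ge1$ of times. It follows that
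\[
\sum_iq_i=\nu p,\qquad\sum_i\operatorname{gain}(C_i)=\eta+\nu\Gamma>\frac{\Gamma}{p}\sum_iq_i .
\]
Thus some $i$ satisfies
\[
\operatorname{gain}(C_i)>\frac{\Gamma}{p}\,q_i\ge\gamma(p-1)q_i\ge\gamma(q_i+1)q_i .
\]
As $2\le q_i+1\le p-1$, induction applies to $(N_{C_i},T_{C_i})$.
\end{proof}

\begin{proofof}{Proposition~\ref{prop:match}}
We combine Lemma~\ref{lem:chord} with the standard variable-fixing argument~\cite{GT89,Tar85}. Assume $k\ge2$, and let $M^*$ be an optimal perfect matching. By linear programming duality, subtracting suitable vertex potentials from $w$ gives weights $\bar w\ge0$ that vanish on $M^*$. Then $\bar w(M)=w(M)-w(M^*)$ for every perfect matching $M$.

Let $M$ be non-optimal. Its symmetric difference with $M^*$ consists of cycles of lengths $2p_j$ with $\sum p_j(p_j-1)\le k^2$. So one of these cycles satisfies the hypothesis of Lemma~\ref{lem:chord} with $\gamma=\bar w(M)/k^2$. Hence fewer than $k$ trials multiply $\bar w(M)$ by a factor of at most $1-2/k^2$.

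Call $\lceil k^2\ln k\rceil$ repetitions of this a \emph{round}; we stop if $M$ becomes optimal. A round multiplies $\bar w(M)$ by at most $k^{-2}$. At the start of a round, $M$ has an edge $e$ with $\bar w(e)\ge\bar w(M)/k$. From the end of that round on we have $\bar w(M)<\bar w(e)$, so $e$ never occurs again. Thus there are at most $k^2$ rounds, each with $O(k^3\log k)$ trials.
\end{proofof}

\subsection{Bounds for the number of augmentations}\label{sec:comb}

\begin{proofof}{Theorem~\ref{thm:main}}
By Lemma~\ref{lem:circuits}, it suffices to bound the number of reductions needed for $h^+$, where $h$ is a circuit. The vector $h^+$ is a sum of $k\le d/2$ vertex-disjoint directed paths. Let $H$ be the bipartite graph whose two sides are the $k$ initial and the $k$ terminal vertices of these paths. Join an initial vertex $s$ to a terminal vertex $t$ if $D$ has a directed path from $s$ to $t$. Let $P_{st}$ be the shortest such path, and let $w(st)$ be its cost. For a matching $N$ of $H$ put
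\[
u_N:=\sum_{st\in N}P_{st},\qquad\text{so that}\quad c\cdot u_N=w(N).
\]
By flow decomposition~\cite{AMO93} and acyclicity, every $v$ in the fiber of $u_N$ is a sum of $|N|$ directed paths, whose ends form a matching $N'$ on the vertices of $N$. Applying Proposition~\ref{prop:path} to these paths one at a time gives:
\begin{equation}\label{eq:str}
\text{at most $20kd^\kappa$ reductions lead from $v$ to $u_{N'}$, and } w(N')\le c\cdot v .
\end{equation}

If $N$ is not optimal, neither is $u_N$. Apply one reduction to $u_N$, apply (\ref{eq:str}) to the result, and let $\rho(N)$ be the matching so obtained. Then $\rho$ is an improvement rule. Since $u_M=u_N+u_{M\setminus N}$ for $N\subseteq M$, each move is realized by $O(d^{\kappa+1})$ reductions of $u_M$.

Now use (\ref{eq:str}) to pass from $h^+$ to $u_M$ for some perfect matching $M$. Then make the moves supplied by Proposition~\ref{prop:match}. We arrive at $u_{M^*}$ with $M^*$ optimal, and this flow is optimal by the inequality in (\ref{eq:str}). The number of reductions is $O(d^{\kappa+6}\log d)=O(d^{11})$.

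In a transportation problem every path is a single arc. Then (\ref{eq:str}) needs no reductions, each move is one reduction, and the total is $O(d^5\log d)$.
\end{proofof}

\begin{prop}\label{prop:alg}
Given $D$, a generic rational $c$ and $u\in\NN^n$, a sequence as in Theorem~\ref{thm:main} for the reduced Gr\"obner basis $\G_c$ can be computed in strongly polynomial time.
\end{prop}

\begin{proof}
The construction uses the decomposition (\ref{eq:conf}) of $u-u^*$, polynomially many trials and searches of polynomial size, and the solutions of polynomially many shortest path and assignment problems. It refers to $\G_c$ only to obtain an element that applies to a given non-optimal $v$ with $|v|\le d^2$. To find one, lower the entries of $v$ one unit at a time, for as long as this is possible without making it optimal. The result $v'$ is a minimal non-optimal vector, so $v'-(v')^*\in\G_c$. All the optima involved are minimum cost flows, which can be computed in strongly polynomial time~\cite{Tar85}.
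\end{proof}

This selection rule looks ahead and solves flow problems itself. It shows that the reduced basis always admits short divisions that can be found efficiently, but it does not give a faster flow algorithm. Acyclicity is essential in Lemma~\ref{lem:search}, and we leave the following open.

\begin{prob}
Do polynomially many augmentations suffice for graphs with directed cycles, or for all totally unimodular matrices?
\end{prob}

\subsection{Bounds for the cardinality of Gr\"obner bases}

A \emph{Motzkin word} is a vector with entries $0,\pm1$ whose partial sums are non-negative and whose total sum is zero. The number $\mu_d$ of Motzkin words of length $d$ is $\Theta(3^d/d^{3/2})$~\cite{FS09}.

\begin{thm}\label{thm:sizeP}
Let $D=G_d$ with $d\ge4$. The maximum cardinality of a reduced Gr\"obner basis of $I_A$ is at least $(\mu_{d-2}-1)/d^2$ and at most $(d-1)\mu_d$. The lower bound is obtained by changing the single entry $c_{1,d}$ in Example~\ref{ex:run}.
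\end{thm}

\begin{proof}
For the upper bound, note that $Ag^+$ is a non-zero Motzkin word for every element $g$ of a reduced basis $\G_c$. Suppose that $g\ne h$ are elements with $Ag^+=Ah^+$. Then $g^+$ and $h^+$ have no common arc. Indeed, deleting a common arc would leave two distinct optimal vectors in one fiber. Both $g^+$ and $h^+$ contain an arc leaving the first vertex at which the word is non-zero. So each word belongs to at most $d-1$ elements.

For the lower bound, let $c^\lambda$ be the cost vector with
\[
c^\lambda_{1,d}=8d^2-\lambda,\qquad c^\lambda_{k,l}=8d^2-kl\quad\text{for }(k,l)\ne(1,d),
\]
where $\lambda\in[d^2]$. Take a non-zero Motzkin word on the positions $2,\dots,d-1$. Let it have $+1$ at $s_1<\dots<s_p$ and $-1$ at $t_1<\dots<t_p$, so that $s_i<t_i$. Put $s_0:=1$ and $t_{p+1}:=d$, and consider the cycle
\[
C=(s_0,t_1,s_1,t_2,\dots,s_p,t_{p+1},s_0).
\]
Its arcs are $(1,d)$ and the arcs $(s_i,t_j)$ with $j\in\{i,i+1\}$. Different words give different cycles.

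Define $\beta_1:=0$ and $\beta_{j+1}:=\beta_j+s_j(t_{j+1}-t_j)$ for $1\le j\le p$. For $0\le i\le p$ and $1\le j\le p+1$, put $\phi_i(j):=\beta_j-s_it_j$ and $\alpha_i:=\min_j\phi_i(j)$. Since
\[
\phi_i(j+1)-\phi_i(j)=(s_j-s_i)(t_{j+1}-t_j),
\]
the minimum $\alpha_i$ is attained exactly at $j\in\{i,i+1\}\cap[p+1]$. Moreover $0\le\beta_j\le d^2$ and $-d^2\le\alpha_i\le0$, and
\[
\lambda(C):=\beta_{p+1}-\alpha_0=\beta_{p+1}+t_1
\]
lies in $[d^2]$, because $\beta_{p+1}\le d(d-t_1)$.

Define vertex potentials by $y_{s_i}:=4d^2+\alpha_i$, $y_{t_j}:=-4d^2+\beta_j$, and $y_k:=0$ at all other vertices. Put $c'_{k,l}:=c^{\lambda(C)}_{k,l}-y_k+y_l$. Then $c'_{1,d}=0$. On any other arc of the form $(s_i,t_j)$, the value of $c'$ is $\phi_i(j)-\alpha_i$. On each remaining arc $(k,l)$ we have $y_k\le0$ or $y_l\ge0$, so $y_k-y_l\le4d^2$ and $c'_{k,l}>0$. Thus $c'\ge0$, and $c'$ vanishes exactly on $C$.

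By Lemma~\ref{lem:tight}, one orientation of $C$ belongs to the reduced basis for every term order refining $c^{\lambda(C)}$. There are $\mu_{d-2}-1$ cycles $C$ and at most $d^2$ values of $\lambda(C)$, which gives the bound.
\end{proof}

\section{Gr\"obner bases of the dual minimum cost flow problems}

Let $D=G_d$ and $n=\binom d2$, and let $A$ still be the incidence matrix. Following~\cite{INI02}, we write the dual problem in its slack variables $y\in\NN^n$. Its coefficient matrix is the fundamental circuit matrix $B$ of $G_d$ for the spanning path $(1,2,\dots,d)$. This matrix is totally unimodular, and
\[
\ker B\cap\ZZ^n=\{\delta p\mid p\in\ZZ^d\},\qquad\text{where }(\delta p)_{i,j}:=p_i-p_j .
\]
For $S\subseteq[d]$, let $\one_S$ be the indicator vector, and put $\delta(S):=\delta\one_S$ and $o(S):=\delta(S)^+$. Thus $o(S)$ indicates the arcs that leave $S$. The circuits of $B$ are the cut vectors $\delta(S)$ with $\emptyset\ne S\ne[d]$.

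In this section fibers and optimality refer to $B$. A cost vector $f\ge0$ is a primal flow. If $b:=Af$ is its supply vector, then $f\cdot\delta(S)=b(S):=\sum_{i\in S}b_i$.

\subsection{Bounds for the number of augmentations}

\begin{thm}\label{thm:dual}
For every reduced Gr\"obner basis $\G$ of $I_B$, every $y\in\NN^n$ can be brought to its normal form by at most $d^2-1$ augmentations.
\end{thm}

By Proposition~\ref{prop:gb}, we may choose a generic $f\ge0$ with $\G=\G_f$. Define the interval
\[
\core(S):=\{i\in[d]\mid k\le i\le l\text{ for some }k\in[d]\setminus S\text{ and some }l\in S\}.
\]
It is empty exactly when $S=[i]$ for some $0\le i\le d$.

\begin{lem}\label{lem:split}
If $b(S)>0$, then there are $g\in\G$ and sets $S',S''\subseteq[d]$ such that
\begin{description}
\setlength{\itemsep}{0pt}
\item[(i)] $o(S)-g\ge o(S')+o(S'')$,
\item[(ii)] $b(S')+b(S'')=b(S)-f\cdot g$, and
\item[(iii)] $|\core(S')|+|\core(S'')|\le\max\{|\core(S)|-1,\,0\}$.
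\end{description}
\end{lem}

\begin{proof}
The vector $o(S)$ is not optimal, because $o(S)-\delta(S)$ is non-negative and cheaper. So some $g=\delta(T)\in\G$ satisfies $o(T)\le o(S)$. Since $f\ge0$ and $f\cdot g>0$, some arc leaves $T$. Hence $a:=\min T$ is smaller than $z:=\max([d]\setminus T)$.

Let $a\le i\le z$. If $i\in T$, then the arc $(i,z)$ leaves $T$, so it leaves $S$ and $i\in S$. If $i\notin T$, then the arc $(a,i)$ leaves $T$, and so $i\notin S$. Thus $S$ and $T$ agree on $\{a,\dots,z\}$. With $S':=S\cap[a-1]$ and $S'':=S\cup[z]$ we obtain
\[
\one_S-\one_T+\one_{[d]}=\one_{S'}+\one_{S''},\qquad\text{and hence}\qquad\delta(S)-g=\delta(S')+\delta(S'').
\]
This gives (ii). The vector $o(S)-g$ is non-negative and is at least $\delta(S')+\delta(S'')$. Since $S'\subseteq S''$, the positive part of the latter is $o(S')+o(S'')$. This gives (i).

By the definition of the core, $\core(S')\subseteq\core(S)\cap[a-1]$ and $\core(S'')\subseteq\core(S)\setminus[z]$. If the interval $\core(S)$ is non-empty, then it meets $\{a,\dots,z\}$, because $a\in S$ and $z\notin S$. This gives (iii).
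\end{proof}

\begin{proofof}{Theorem~\ref{thm:dual}}
Along with the current vector $y$ we keep a list of distinct sets $S$ with $b(S)>0$. They carry positive integer multiplicities $m_S$ such that
\begin{equation}\label{eq:inv}
\sum_Sm_S\,o(S)\le y,\qquad\sum_Sm_S\,b(S)\ge f\cdot y-f\cdot y^*.
\end{equation}
To begin, write $y-y^*=\delta p$. Up to a constant vector, $p=\sum m_S\one_S$, where the sum is over a chain of at most $d-1$ level sets of $p$. Then $\sum m_S\,o(S)=(\delta p)^+\le y$, and the second relation holds with equality. Deleting the sets with $b(S)\le0$ preserves (\ref{eq:inv}).

To \emph{split} a set $S$ of the list, apply Lemma~\ref{lem:split} and replace $y$ by $y-m_Sg$. Replace $S$ by $S'$ and $S''$, each with multiplicity $m_S$. Then merge equal sets, adding their multiplicities, and delete the sets on which $b$ is not positive. By (i) and (ii), this is an augmentation and it preserves (\ref{eq:inv}).

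First split sets with non-empty core for as long as there are any. The sum of $|\core(S)|$ over the list is initially at most $d(d-1)$, and by (iii) it drops at each split.

From then on, all sets that occur have the form $[i]$. No arc enters $[i]$, so $b([i])\ge0$. By (ii), both sets produced from $S$ now have $b$-value smaller than $b(S)$. Always split a set of largest $b$-value. Then no set is split twice, and the list is empty after at most $d-1$ further splits. At that point (\ref{eq:inv}) gives $y=y^*$. The total is at most $d(d-1)+d-1=d^2-1$.
\end{proofof}

In contrast to the primal problem, large multiplicities can be unavoidable here even for square-free monomials. Let $F_1=F_2=1,\ F_3=2,\dots$ be the Fibonacci numbers.

\begin{prop}\label{prop:fib}
For $d\ge2$ there are a reduced Gr\"obner basis of $I_B$ with $d-1$ elements and a square-free monomial such that every sequence of reductions to the normal form has length $F_{d+1}-1$.
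\end{prop}

\begin{proof}
List $0,\dots,d$ from the outside in, as $(\pi_{-1},\pi_0,\pi_1,\pi_2,\dots,\pi_{d-1})=(0,d,1,d-1,\dots)$. For $1\le j\le d-1$, the integers strictly between $\pi_{j-2}$ and $\pi_{j-1}$ are $\pi_j,\dots,\pi_{d-1}$. Let $f$ be $2^j$ on the arc $(\pi_j,\pi_j+1)$ for these $j$, and $0$ on all other arcs. Put
\[
h_j:=\delta([\pi_j]),\qquad g_j:=h_j-h_{j-1}-h_{j-2}.
\]
Then $h_{-1}=h_0=0$ and $f\cdot g_j>0$. If $\{\pi_{j-2},\pi_{j-1}\}=\{l,r\}$ with $l<r$, then $g_j=\delta(T_j)$ for $T_j:=\{l+1,\dots,\pi_j\}\cup\{r+1,\dots,d\}$.

Let $\delta(T)\in\G_{\succ_f}$, and take the largest $j$ for which $(\pi_j,\pi_j+1)$ lies in this cut. Since $f\cdot\delta(T)\ge0$, this arc leaves $T$. By the maximality of $j$, the set $T$ contains $l+1,\dots,\pi_j$ and misses $\pi_j+1,\dots,r$. Hence $o(T_j)\le o(T)$, and equality holds because $x^{o(T)}$ is a minimal generator of the initial ideal.

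A non-zero vector $o(T)$ determines $T$: it consists of the tails of the indicated arcs and of all vertices beyond their largest head. So $T=T_j$. As the basis spans $\ker B$, it equals $\{g_1,\dots,g_{d-1}\}$.

The vectors $h_1,\dots,h_{d-1}$ are linearly independent, so there is a linear function $\omega$ with $\omega(h_j)=F_{j+2}-1$ for $-1\le j\le d-1$. It satisfies $\omega(g_j)=1$ for all $j$. The $0/1$ vector $h_{d-1}$ has normal form $0$, and each reduction lowers $\omega$ by exactly one.
\end{proof}

\subsection{Bounds for the cardinality of Gr\"obner bases}

\begin{thm}\label{thm:sizeD}
For $d\ge4$, the maximum cardinality of a reduced Gr\"obner basis of $I_B$ is at least $2^{d-3}$ and at most $2^{d-1}-1$.
\end{thm}

\begin{proof}
The upper bound is the number of cuts. For the lower bound, let $f$ be $1$ on the arcs $(1,d)$ and $(2,d-1)$ and $0$ elsewhere. Then $b=(1,1,0,\dots,0,-1,-1)$. Consider the $2^{d-3}$ sets $S$ that contain $1$, do not contain $2$, and contain exactly one of $d-1$ and $d$.

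On each of $S$ and $[d]\setminus S$, the vector $b$ is $1$ at the first vertex, $-1$ at the last vertex, and $0$ in between. Inside each of the two sets, take the average of all directed paths from the first vertex to the last. Let $f'$ be the sum of these two averages. Then $f'\ge0$, and $f'$ vanishes exactly on the cut of $S$. Since $Af'=b=Af$, the vector $f'-f$ is orthogonal to $\ker B$.

The arc $(1,2)$ leaves $S$, and the arc from $2$ to the last vertex of $S$ enters it. By Lemma~\ref{lem:tight}, applied to $B$, one of $\pm\delta(S)$ belongs to $\G_{\succ_f}$. All the sets $S$ contain $1$, so they define different cuts.
\end{proof}

\end{document}
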